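# How Many Grades Does Fair Worker Selection Need? Near-Tight Bounds for Mean-Variance Bandits with Free Rankings

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform can often rank its workers' outputs cheaply, whereas a numerical grade requires an expert. The fair mean-variance algorithm of Chen, Cai, and Zhang selects $L$ of $K$ workers in each of $T$ rounds and grades all $LT$ outputs. We ask how far this number can be reduced when the best $m$ outputs of each round are ranked exactly and for free. We assume independent rewards in $[0,1]$, a fixed Lipschitz utility with slope bounded away from zero, and a horizon of at least a constant times $KL\log L$. We show that $(T/L)\big(\sqrt L+(L-m)^2\big)$ grades suffice for fairness regret $O(\sqrt{KLT})$, the optimal order when everything is graded. We then prove that every algorithm with this regret needs that many grades, up to a factor $O(\sqrt{\log L})$, and up to a constant factor when $L-m\ge L^{1/4}$. Complete rankings therefore reduce the grading load by a factor $L^{3/2}$, to one grade every $\sqrt L$ rounds, and the exponent $3/2$ cannot be improved. Ranking only the better half of the outputs saves at most a constant factor.**

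***Index Terms*—Mobile crowdsourcing, mean-variance bandit, utility-based fairness, hybrid feedback, minimax lower bound.**

## I. Introduction

A platform that allocates tasks according to merit must learn the merit of every worker. Wang *et al.* [2] formalized this requirement for bandits by asking that selection probabilities be proportional to merit, and [3] extended it to the selection of several arms. Chen, Cai, and Zhang [1] applied it to risk-averse worker selection, with merit determined by the mean and variance of a worker's reward. Their MVFQ algorithm observes a numerical reward, which we call a *grade*, for every completed task. For a fixed utility and risk tolerance, its fairness regret is $O(L\sqrt{KLT\log T})$.

As [1] points out, grades are expensive and rankings are easier to obtain. The second algorithm of [1] therefore uses rankings alone. It also changes the objective to a Borda score, since rankings are invariant under increasing transformations of the rewards and cannot determine means or variances. This leaves a question between the two settings. If rankings are free, how many grades must be bought to keep the *original* fairness guarantee?

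Ordinal and cardinal observations have been combined before. Comparisons reduce the number of labels in active classification [4], and ranking followed by binary search reduces the number of pulls in thresholding bandits [5]. Reward and dueling feedback are fused for regret minimization in [6], and ratings and comparisons are combined for top-$k$ selection in [7]. Budgets on reward queries are studied in [8]. These works seek labels or good arms, while proportional fairness needs a numerical estimate for every worker.

The closest statistical model is ranked set sampling [9], in which $L$ draws from one population are ranked and one of them is measured. Its balanced mean estimator saves at most a factor $(L+1)/2$ in measurements [10]. In our setting each rank comes with a worker's identity, so rounds without any grade are also informative. The possible saving turns out to be polynomially larger.

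**Main Contributions.** We study the model of [1] with free exact top-$m$ rankings and a budget of $B$ grades. Rewards are independent and bounded, and the utility is fixed. Let $H=\sqrt L+(L-m)^2$.

We design an algorithm with fairness regret $O(\sqrt{KLT}+T\sqrt{KH/B})$ for $T\ge KL$ and $B\ge L$. A budget of $TH/L$ thus gives regret $O(\sqrt{KLT})$.

Our main result is a converse for utilities with slope bounded away from zero. Once $T$ exceeds a constant times $KL\log L$, that regret requires $\Omega\big((T/L)(\sqrt{L/\log L}+(L-m)^2)\big)$ grades. For $T\ge KL$ and $B\ge\sqrt{KT}$, the whole regret curve is optimal up to a logarithmic factor. The lower bounds hold even if the platform may go back and grade old outputs. To our knowledge, neither the $L^{3/2}$ saving nor its optimality was previously known.

## II. Fair Mean-Variance Bandit with Hybrid Feedback

This section defines the model and gives an algorithm that needs few grades. All proofs are in the Appendix.

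### A. Problem Formulation

There are $K$ workers, and $2\le L<K$. The rewards $r_{i,t}\in[0,1]$ are independent across workers and rounds. Those of worker $i$ have an unknown law with mean $\mu_i$ and variance $\sigma_i^2$. As in [1], the worker's mean-variance is $w_i=\rho\mu_i-\sigma_i^2$, where $\rho>0$, and the fair policy for a utility $f$ is

$$p_i^*=\frac{Lf(w_i)}{\sum_{j=1}^K f(w_j)}.\tag{1}$$

In round $t$ the platform chooses any distribution on $L$-subsets of $[K]$, with inclusion probabilities $\boldsymbol p_t$, and draws $S_t$ from it. It has two sources of feedback.

- *Rankings are free.* The platform sees, in order, the $m$ workers of $S_t$ with the largest rewards. Ties are broken uniformly at random. Here $0\le m\le L-1$, and the other $h=L-m$ workers are called *unranked*. The case $m=L-1$ is a complete ranking.
- *Grades are limited.* At any time the platform may request the reward of any output produced so far. It may make at most $B$ requests, adaptively.

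If the reward distribution functions are $G^{\theta_i}$ for a common continuous $G$, the rankings follow the multinomial logit model of [1]. We impose no such parametric form.

**Assumption II.1.** The utility $f$ is $M$-Lipschitz, $\lambda:=\inf f>0$, and $\beta:=\sup f/\inf f\le (K-1)/(L-1)$.

**Assumption II.2.** There is $\kappa>0$ such that $f(w')-f(w)\ge\kappa(w'-w)$ whenever $-1/4\le w\le w'\le\rho$.

Assumption II.1 collects the conditions of [1]. Assumption II.2 is used only for lower bounds. Some such condition is needed, because a constant utility requires no learning, and the sigmoid utility of [1] satisfies it. Throughout, $c$, $C$ and implied constants are positive and depend only on $\rho,M,\lambda,\beta,\kappa$, unless a subscript indicates otherwise.

The fairness regret and its minimax value are

$$\mathrm{FR}_T=\sum_{t=1}^T\|\boldsymbol p_t-\boldsymbol p^*\|_1,\qquad \mathcal R(B)=\inf_{\text{algorithms}}\ \sup_{\text{reward laws}}\mathbb E[\mathrm{FR}_T].$$

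The mean-variance regret of [1] is $\sum_t\max\{\sum_i(p_i^*-p_{i,t})w_i,0\}$. It is at most $(\rho+1)\mathrm{FR}_T$, so our upper bounds apply to it too. Our lower bounds concern fairness regret.

### B. Algorithm Description

Algorithm 1, *Mean-Variance Fair learning with Hybrid feedback* (MVFH), runs in epochs. Within an epoch the policy $\boldsymbol p$ is fixed and the rounds are numbered $0,\dots,n$. Sets are drawn independently by the randomized rounding scheme (RRS) of [11]. Given $\boldsymbol p\in[0,1]^K$ with sum $L$, RRS returns a set $S$ of size $L$ such that

$$\mathbb P(i\in S)=p_i,\qquad \mathbb P(i,j\in S)\le p_ip_j\quad(i\ne j).\tag{2}$$

For a threshold $u\in[0,1]$, let $N_t(u)$ be the number of ranked outputs of round $t$ whose reward exceeds $u$. Two observations explain the saving. First, this single integer tells us which ranked workers exceeded $u$. Second, it fluctuates by only $O(\sqrt L)$ between rounds, so one pilot round predicts it well.

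Let $s$ be the least power of two with $s\ge\sqrt L$, and let $J=\log_2s$. Grading the ranks $s,2s,\dots$ (up to $m$) of round $0$ reveals, for all $u$ at once,

$$\hat N(u)=s\lfloor N_0(u)/s\rfloor .$$

Set $N_t^0(u)=\hat N(u)$. For $1\le j\le J$, consider the integer grid

$$\{\hat N(u)+k\,s2^{-j}:\ k\in\mathbb Z,\ |k|\le4^j\}.$$

Let $N_t^j(u)$ be its largest point not exceeding $N_t(u)$, or its smallest point if there is none. For an integer $k$, at most one grade decides whether $N_t(u)\ge k$. Binary search therefore finds $N_t^j(u)$ with at most $2j+2$ grades. The last grid has spacing $1$ and half-width $s^2\ge L$, so $N_t^J=N_t$.

Let $\boldsymbol v_t(k)\in\{0,1\}^K$ indicate the ranked workers in positions at most $k$ of round $t$, and let $\boldsymbol e_i$ be the $i$-th unit vector. For $q\in\{1,2\}$, we estimate the vector $(p_i\,\mathbb E r_{i,t}^q)_i$ by

$$\begin{aligned}\hat{\boldsymbol X}^{(q)}={}&\frac1n\sum_{t=1}^n\int_0^1qu^{q-1}\boldsymbol v_t(\hat N(u))\,du\\&+\sum_{j=1}^J\frac1{|\mathcal I_j|}\sum_{(t,u)\in\mathcal I_j}qu^{q-1}\big[\boldsymbol v_t(N_t^j(u))-\boldsymbol v_t(N_t^{j-1}(u))\big]+\frac{h}{|\mathcal I_0|}\sum_{(t,i)\in\mathcal I_0}r_{i,t}^q\,\boldsymbol e_i ,\end{aligned}\tag{3}$$

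where the lists $\mathcal I_j$ are drawn in Algorithm 1. The first term is a prediction from ranks, the second removes its bias, and the third accounts for unranked outputs. Correcting a cheap prediction with a few labels is the idea behind prediction-powered inference [12]. The telescoping correction is a multilevel Monte Carlo estimator [13].

---

**Algorithm 1** MVFH (halted after round $T$)

**Input:** $f,\rho,K,L,m,B$.

**Init:** $H=\sqrt L+h^2$, $b=s$, and $p_i=L/K$ for all $i$.

1. **while** $68b\le B$ **do**
2. &emsp;Set $n=\lceil bL/H\rceil$. Play rounds $0,\dots,n$ using RRS with $\boldsymbol p$.
3. &emsp;Obtain $\hat N$ from round $0$.
4. &emsp;For $j=1,\dots,J$, let $\mathcal I_j$ consist of $\lceil b(2/3)^j\rceil$ independent uniform pairs $(t,u)\in[n]\times[0,1]$. Find $N_t^j(u)$ and $N_t^{j-1}(u)$ for each pair.
5. &emsp;Let $\mathcal I_0$ consist of $b$ independent uniform draws from the $nh$ unranked outputs of rounds $1,\dots,n$. Grade them.
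6. &emsp;Compute (3), and let $\hat\mu_i^{(q)}$ be the projection of $\hat X_i^{(q)}/p_i$ onto $[0,1]$.
7. &emsp;Set $\hat w_i=\rho\hat\mu_i^{(1)}-\hat\mu_i^{(2)}+(\hat\mu_i^{(1)})^2$.
8. &emsp;Update $p_i\leftarrow Lf(\hat w_i)/\sum_jf(\hat w_j)$ and $b\leftarrow2b$.
9. **end while**
10. Use RRS with $\boldsymbol p$ in all remaining rounds.

---

**Theorem II.3.** *Under Assumption II.1, if $T\ge KL$ and $B\ge L$, then MVFH requests at most $B$ grades and*

$$\mathbb E[\mathrm{FR}_T]\le C\Big(\sqrt{KLT}+T\sqrt{KH/B}\Big),\qquad H=\sqrt L+(L-m)^2 .$$

With complete rankings, a budget $B=T/\sqrt L$ gives regret $O(\sqrt{KLT})$. For a fixed utility, this improves the fairness bound of [1, Theorem II.6] while grading only a fraction $L^{-3/2}$ of the outputs.

## III. Limits of Hybrid Feedback

This section shows that the budget in Theorem II.3 is nearly the smallest possible.

### A. Hard Instances

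Each worker receives one of two reward laws with different mean-variances. We use two constructions.

The first hides the difference among the lowest rewards. These are almost never ranked, so a grade informs the platform about only one worker. This produces the term $(L-m)^2$.

The second must hide the difference from a complete ranking. Rewards have a gap at their median, and the two densities differ by a wave concentrated on about $1/D$ of the probability mass around the gap. A rank locates an output near the median only to within about $1/\sqrt L$ of the mass. When $D$ is somewhat larger than $\sqrt L$, the wave is therefore almost invisible in a worker's own rank. Even a fully graded round contains only about $L/D$ informative outputs.

Two effects have to be controlled. Workers with the same law tend to occupy adjacent ranks, so a complete ranking leaks information at second order. The platform can also use the rankings to choose unusually informative rounds to grade. Lemma A.4 bounds both effects.

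### B. Lower Bounds

For an integer $D\ge0$, let $\eta_D=\prod_{j=1}^D\frac{L-j}{L+j}$. Then $\eta_D\le e^{-D^2/L}$, and $\eta_D=0$ for $D\ge L$.

**Theorem III.1.** *Under Assumptions II.1 and II.2, let $T\ge KL$. For every $B\ge0$ and every integer $1\le D\le L$,*

$$\mathcal R(B)\ge c\sqrt{KLT},\tag{4}$$

$$\mathcal R(B)\ge c\,T\sqrt{\frac{Kh^2}{B+K+Te^{-h/2}}},\tag{5}$$

$$\mathcal R(B)\ge c\,T\sqrt{\frac{KL/D}{B+\sqrt{KT}+T\eta_D}}.\tag{6}$$

*These bounds remain true if the budget holds only in expectation.*

Bound (4) is the routine benchmark for unlimited grades. Bounds (5) and (6) give the number of grades needed to reach it.

**Theorem III.2.** *Suppose Assumptions II.1 and II.2 hold and $T\ge KL$.*

*(i) If $B\ge TH/L$, then $\mathcal R(B)=\Theta(\sqrt{KLT})$. Conversely, for each $A>0$ there are $c_A,C_A>0$ such that, if $T\ge C_AKL\log L$ and $\mathcal R(B)\le A\sqrt{KLT}$, then*

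$$B\ge c_A\,\frac TL\Big(\sqrt{L/\log L}+(L-m)^2\Big).$$

*(ii) Let $B\ge\sqrt{KT}$ and $\tau=\log(e+T/B)$. Then*

$$c\Big(\sqrt{KLT}+\tau^{-1}\,T\sqrt{KH/B}\Big)\le\mathcal R(B)\le C\Big(\sqrt{KLT}+T\sqrt{KH/B}\Big).$$

*For complete rankings, $\tau^{-1}$ can be replaced by $\tau^{-1/4}$.*

Under the hypotheses of part (i), the budgets are as follows.

| Free feedback | Grades needed for regret $O(\sqrt{KLT})$ |
|---|---|
| None, the winner, or the better half | $\Theta(LT)$ |
| Top $m$, with $L-m\ge L^{1/4}$ | $\Theta\big(T(L-m)^2/L\big)$ |
| Top $m$, with $L-m<L^{1/4}$ | $O(T/\sqrt L)$ and $\Omega(T/\sqrt{L\log L})$ |

**Remark III.3.** The lower bounds are over arbitrary bounded reward laws, the class used for quantitative feedback in [1]. They do not exclude larger savings under a parametric ranking model.

## IV. Conclusion

For independent bounded rewards, exact rankings, a fixed utility satisfying our assumptions, and $T$ at least a constant times $KL\log L$, we determined the grading budget needed for the optimal fairness regret. The answer is tight up to constants when $L-m\ge L^{1/4}$, and a factor of at most $\sqrt{\log L}$ remains otherwise. Closing this gap, finding the regret for budgets below $\sqrt{KT}$, and allowing ranking errors are left open.

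## APPENDIX

### A. Proof of Theorem II.3

**Part 1: A single epoch.**

**Lemma A.1.** *An epoch with parameter $b\ge s$ uses at most $34b$ grades. Conditionally on its policy $\boldsymbol p$, for $q\in\{1,2\}$,*

$$\mathbb E\big\|\hat{\boldsymbol X}^{(q)}-(p_i\,\mathbb Er_{i,t}^q)_i\big\|_2^2\le169H/b .$$

*Proof.* Line 3 uses at most $L/s\le b$ grades, and line 5 uses at most $b$. Line 4 uses at most

$$\sum_{j=1}^J(4j+2)\big(b(2/3)^j+1\big)\le28b+2J^2+4J\le32b,$$

because $2J^2+4J\le4\cdot2^J=4s$. This proves the first claim.

Fix $u$. By (2) and independence of the rewards, the indicators $\mathbb 1\{i\in S_t,\ r_{i,t}>u\}$ have nonpositive covariances. Their sum thus has variance at most $L$. The count $N_t(u)$ is the minimum of this sum and $m$, so $\operatorname{Var}N_t(u)\le L\le s^2$.

For $t\ge1$, the count $N_t(u)$ is an independent copy of $N_0(u)$, and $|\hat N(u)-N_0(u)|\le s$. Hence

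$$\mathbb E\big(N_t(u)-\hat N(u)\big)^2\le s^2+(2s)^2=5s^2 .$$

Omit the argument $u$. For $j\ge1$, the definition of the grid gives

$$|N_t^j-N_t|\le s2^{-j}+\big(|N_t-\hat N|-2^js\big)^+\le s2^{-j}+\frac{(N_t-\hat N)^2}{4\cdot2^js}.$$

Therefore $\mathbb E|N_t^j-N_t|\le\frac94s2^{-j}$. This also holds for $j=0$, since $\sqrt5\le9/4$. It follows that

$$\mathbb E|N_t^j-N_t^{j-1}|\le7s2^{-j}.\tag{7}$$

Now condition on all sets, rewards and rankings of the epoch. The conditional means of the first two terms of (3) telescope to $\frac1n\sum_t\int_0^1qu^{q-1}\boldsymbol v_t(N_t(u))\,du$. Since $r^q=\int_0^1qu^{q-1}\mathbb 1\{r>u\}\,du$, the conditional mean of the whole estimator is

$$\bar{\boldsymbol X}=\frac1n\sum_{t=1}^n\sum_{i\in S_t}r_{i,t}^q\boldsymbol e_i .$$

This is an average of $n$ independent vectors with the desired mean and squared norm at most $L$. Its mean squared error is at most $L/n\le H/b$.

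The samples in (3) are conditionally independent, and $\|\boldsymbol v_t(k)-\boldsymbol v_t(k')\|_2^2\le|k-k'|$. Using $qu^{q-1}\le2$, inequality (7), and $s<2\sqrt L$, we obtain

$$\mathbb E\|\hat{\boldsymbol X}^{(q)}-\bar{\boldsymbol X}\|_2^2\le\sum_{j=1}^J\frac{28s2^{-j}}{b(2/3)^j}+\frac{h^2}b\le\frac{84s+h^2}b\le\frac{168H}b .$$

The two errors are orthogonal, which proves the second claim. □

**Part 2: Summing the regret.**

Every policy used by the algorithm satisfies

$$\frac L{\beta K}\le p_i\le\frac{L\beta}{\beta+K-1}\le1.$$

Let $\boldsymbol p'$ be the policy computed in line 8. By (1),

$$\|\boldsymbol p'-\boldsymbol p^*\|_1\le\frac{2L\sum_i|f(\hat w_i)-f(w_i)|}{\sum_if(w_i)}\le\frac{2LM}{K\lambda}\sum_i|\hat w_i-w_i| .$$

Also $|\hat w_i-w_i|\le(\rho+2)|\hat\mu_i^{(1)}-\mu_i|+|\hat\mu_i^{(2)}-\mathbb Er_{i,t}^2|$. Projection does not increase these errors. The lower bound on $p_i$, Lemma A.1 and the Cauchy–Schwarz inequality give

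$$\mathbb E\|\boldsymbol p'-\boldsymbol p^*\|_1\le\frac{26(\rho+3)M\beta}\lambda\sqrt{KH/b}.\tag{8}$$

The values of $b$ double and never exceed $B/68$, so at most $B$ grades are requested.

If no epoch is run, then $L\le B<68s<136\sqrt L$. Both $L$ and $B$ are then below $136^2$, and the trivial bound $2LT$ proves the theorem. Assume from now on that an epoch is run.

The first epoch has at most $2L+2$ rounds. Its regret is at most $4L(L+1)\le4KL\le4\sqrt{KLT}$.

A later epoch with parameter $b$ has at most $bL/H+2$ rounds, and it starts only if $bL/H\le2T$. By (8), all such epochs together contribute at most

$$C\sum_b\Big(\frac{bL}H+2\Big)\sqrt{\frac{2KH}b}=O\big(\sqrt{KLT}+\sqrt{KH}\big)=O(\sqrt{KLT}),$$

since the sums are geometric and $H\le2L^2$.

If line 10 is reached, the last epoch had $b>B/136$. By (8), the remaining rounds contribute $O(T\sqrt{KH/B})$. □

### B. Proof of Theorem III.1

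**Part 1: Reduction to testing.**

We use Assouad's method [14]. Take two reward laws $\nu^+,\nu^-$ with mean-variances $w^+>w^-$, and put $\Delta=w^+-w^-$. For $z\in\{\pm1\}^K$, give worker $i$ the law $\nu^{z_i}$. Let $P_z$ be the law of the algorithm's transcript, possibly augmented by further observations. Let $z^i$ be $z$ with coordinate $i$ reversed.

**Lemma A.2.** *If $\sum_i\mathrm{KL}(P_z\|P_{z^i})\le K/2$ for all $z$, then $\max_z\mathbb E_z[\mathrm{FR}_T]\ge\kappa LT\Delta/(8\beta^2\lambda)$.*

*Proof.* Put $F=\sum_{j\ne i}f(w_j)\ge K\lambda/2$. Then

$$|p_i^*(z)-p_i^*(z^i)|=\frac{LF\,(f(w^+)-f(w^-))}{(F+f(w^+))(F+f(w^-))}\ge d:=\frac{L\kappa\Delta}{2K\beta^2\lambda}.$$

By the triangle inequality,

$$\mathbb E_z|p_{i,t}-p_i^*(z)|+\mathbb E_{z^i}|p_{i,t}-p_i^*(z^i)|\ge d\,\big(1-\mathrm{TV}(P_z,P_{z^i})\big).$$

The Pinsker and Cauchy–Schwarz inequalities give $\sum_i\mathrm{TV}(P_z,P_{z^i})\le K/2$. Summing over $i$ and $t$ and averaging over $z$ shows that the average regret is at least $dKT/4$. □

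**Part 2: Proof of (4) and (5).**

For $0<y\le1/8$ and $0<a\le1/2$, let $\nu^\pm$ have mass $1-y$ at $1$, mass $y(1\pm a)/2$ at $1/2$, and mass $y(1\mp a)/2$ at $0$. Both means $\mu^\pm$ are at least $7/8$, so

$$\Delta=\frac{ya}2\Big(\rho-\frac12+\mu^++\mu^-\Big)\ge\frac{\rho ya}2 .$$

Call a reward *low* if it is below $1$. The probability of being low is $y$ under both laws. Conditionally on being low, the divergence between the laws is $a\log\frac{1+a}{1-a}\le4a^2$ in either direction.

For (4), take $y=1/8$ and reveal every selected reward. The chain rule gives $\sum_i\mathrm{KL}(P_z\|P_{z^i})\le4a^2LT$. Apply Lemma A.2 with $a^2=K/(8LT)$.

For (5), take $y=h/(8L)$. In each round, reveal which selected outputs are low. This observation has the same conditional law for all $z$. If the number $N$ of low outputs exceeds $h$, reveal their values too.

The platform can simulate its ranking from these observations. When $N>h$ it knows all the rewards. When $N\le h$, the top $m$ outputs are a uniformly random ordered selection from those equal to $1$.

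Since $N$ is binomial with parameters $L$ and $y$,

$$\mathbb E[N\mathbb 1\{N>h\}]=Ly\,\mathbb P\big(\mathrm{Bin}(L-1,y)\ge h\big)\le\frac h8\Big(\frac e8\Big)^h\le e^{-h/2}.$$

Each low value that is revealed or graded contributes at most $4a^2$, and only to the divergence for its own worker. Thus

$$\sum_i\mathrm{KL}(P_z\|P_{z^i})\le4a^2(B+Te^{-h/2}).$$

Lemma A.2 with $a^2=K/\big(8(B+K+Te^{-h/2})\big)$ proves (5).

**Part 3: A perturbation that ranks barely detect.**

**Lemma A.3.** *For each integer $1\le D\le L$ there is a function $\psi:[0,1]\to[-1,1]$ that satisfies $\psi(1-u)=-\psi(u)$, is orthogonal to all polynomials of degree at most $D$, and obeys*

$$\int_0^1\psi^2\le\frac1D,\qquad\int_{1/2}^1\psi\ge\frac1{16D},\qquad\sum_{k=1}^L\big(\mathbb E\psi(U_{(k)})\big)^2\le\frac LD\,\eta_D.$$

*Here $U_{(1)}<\dots<U_{(L)}$ are the order statistics of $L$ independent uniform variables on $[0,1]$.*

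*Proof.* Write $2u-1=\cos\phi$ with $\phi\in[0,\pi]$, so that Lebesgue measure becomes $\frac12\sin\phi\,d\phi$. Define

$$\psi(u)=\frac1D\sum_{j\text{ odd},\ 2D<j<4D}\sin(2j\phi).$$

There are $D$ terms, so $|\psi|\le1$. Replacing $\phi$ by $\pi-\phi$ gives the antisymmetry. Orthogonality of the sines gives $\int\psi^2\le\pi/(4D)$.

If $P$ is a polynomial of degree at most $D$, then $P(u)\sin\phi$ is a combination of $\sin k\phi$ with $k\le D+1$. Hence $\int P\psi=0$.

For odd $j<4D$,

$$\int_0^{\pi/2}\sin(2j\phi)\sin\phi\,d\phi=\frac{2j}{4j^2-1}\ge\frac1{8D},$$

which gives the second inequality.

For the third we use the Bernstein–Durrmeyer operator

$$(\mathcal Mg)(u)=\sum_{k=1}^L\binom{L-1}{k-1}u^{k-1}(1-u)^{L-k}\,\mathbb Eg(U_{(k)}).$$

Its spectrum is classical [15], and we recall the calculation. The density of $U_{(k)}$ is $L$ times the $k$-th weight above. Therefore

$$\langle\tilde g,\mathcal Mg\rangle=\frac1L\sum_k\mathbb E\tilde g(U_{(k)})\,\mathbb Eg(U_{(k)}),$$

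so $\mathcal M$ is self-adjoint on $L^2[0,1]$. Moreover,

$$\mathbb EU_{(k)}^n=\frac{k(k+1)\cdots(k+n-1)}{(L+1)\cdots(L+n)}.$$

The factorial moments of the binomial law then show that $\mathcal Mu^n$ equals $\eta_nu^n$ plus terms of lower degree. Consequently the Legendre polynomial of degree $n$ on $[0,1]$ is an eigenfunction with eigenvalue $\eta_n$. The sequence $\eta_n$ is nonincreasing, so $\langle\psi,\mathcal M\psi\rangle\le\eta_D\int\psi^2\le\eta_D/D$. □

Let $\nu^\pm$ be the law of $Q(U)$, where $U$ has density $1\pm a\psi$ and

$$Q(u)=\tfrac12\big(u+\mathbb 1\{u>1/2\}\big).$$

The means are $\frac12\pm\delta$, with $\delta=\frac a2\int_{1/2}^1\psi$. The function $(Q-\frac12)^2$ is symmetric about $1/2$, while $\psi$ is antisymmetric. Both variances therefore equal $\int(Q-\frac12)^2-\delta^2$, and

$$\Delta=2\rho\delta\ge\frac{\rho a}{16D}.\tag{9}$$

Since $Q$ is strictly increasing, observing or ranking the rewards is equivalent to observing or ranking the variables $U$.

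**Part 4: The information in one round.**

Put $V=L/D\ge1$ and $x=a^2V$. Assume $x\le1/4$, which implies $a\le1/2$.

Fix $z$ and a selected set $S$, and let $\pi$ be the complete ranking of $(U_j)_{j\in S}$. Let $I_i$ be the KL divergence of the law of $\pi$ under $z$ from its law under $z^i$. Let $I_i'(\pi)$ be the corresponding divergence between the conditional laws of $(U_j)_{j\in S}$ given $\pi$. Both vanish for $i\notin S$.

**Lemma A.4.** *There is a function $\xi\ge0$ with $\mathbb E_z\xi(\pi)\le480x^2$ such that*

$$\sum_iI_i\le1152\,x(\eta_D+x),\qquad\sum_iI_i'(\pi)\le192x+\xi(\pi)\quad\text{for every }\pi .$$

*Proof.* Let $\mathbb P_0$ and $\mathbb E_0$ refer to independent uniform $U_j$, $j\in S$. Write $\psi_j=\psi(U_j)$ and define

$$\Lambda=\prod_{j\in S}(1+az_j\psi_j),\qquad\ell=\mathbb E_0[\Lambda\mid\pi],\qquad W=\sum_{j\in S}\psi_j^2 .$$

Thus $\Lambda$ and $\ell$ are the likelihood ratios of the values and of the ranking. Let $\Lambda_{-i}$ omit factor $i$, and let $\Lambda^i,\ell^i$ be the likelihood ratios for $z^i$. Then

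$$\Lambda-\Lambda^i=2az_i\psi_i\Lambda_{-i},\qquad\Lambda^i\ge\Lambda/3,\qquad\Lambda_{-i}\le2\Lambda.\tag{10}$$

*Moment bounds.* By independence, $\mathbb E_0(\Lambda-1)^2\le(1+a^2/D)^L-1\le2x$. The same bound holds for $\Lambda_{-i}$, and for $\ell$ by Jensen's inequality.

Let $Y=\mathbb E_0[(\Lambda-1)^2W\mid\pi]$. To bound its mean, write

$$\Lambda-1=(\Lambda_{-i}-1)(1+az_i\psi_i)+az_i\psi_i.$$

After squaring and multiplying by $\psi_i^2$, the cross term has mean zero. Hence $\mathbb E_0[(\Lambda-1)^2\psi_i^2]\le(\frac92x+a^2)/D$. Summing over $i\in S$ and using $a^2\le x$ gives

$$\mathbb E_0Y\le6xV.\tag{11}$$

The variable $W$ depends only on the order statistics, so it is independent of $\pi$ under $\mathbb P_0$, and $\mathbb E_0W\le V$. Since $\Lambda\le2+(\Lambda-1)^2$, the last inequality in (10) gives

$$\sum_{i\in S}\mathbb E_0\big[\psi_i^2\Lambda_{-i}^2/\Lambda\,\big|\,\pi\big]\le4\,\mathbb E_0[\Lambda W\mid\pi]\le8V+4Y.\tag{12}$$

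*Information in the ranking.* Put $G_i=\mathbb E_0[\psi_i\Lambda_{-i}\mid\pi]$. Bounding KL divergence by $\chi^2$ divergence and using (10), we get

$$I_i\le\mathbb E_0\big[(\ell-\ell^i)^2/\ell^i\big]\le12a^2\,\mathbb E_0[G_i^2/\ell].$$

Split $G_i=\mathbb E_0[\psi_i\mid\pi]+\mathbb E_0[\psi_i(\Lambda_{-i}-1)\mid\pi]$. As $i$ ranges over $S$, the first terms run through the numbers $\mathbb E\psi(U_{(k)})$. Lemma A.3, Jensen's inequality and independence therefore give

$$\sum_{i\in S}\mathbb E_0G_i^2\le2V\eta_D+4xV .$$

We use this bound on the event $\{\ell\ge1/2\}$. The complementary event has $\mathbb P_0$-probability at most $8x$ by Chebyshev's inequality. On it, the conditional Cauchy–Schwarz inequality and (12) give $\sum_iG_i^2/\ell\le8V+4Y$. With (11),

$$\sum_{i\in S}\mathbb E_0[G_i^2/\ell]\le(4V\eta_D+8xV)+64xV+24xV\le96V(\eta_D+x).$$

Multiplying by $12a^2$ proves the first claim.

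*Information in the values.* Use $\ell\log(\ell/\ell^i)\ge\ell-\ell^i$ and $\log(\Lambda/\Lambda^i)\le\Lambda/\Lambda^i-1$ to obtain

$$\ell\,I_i'(\pi)=\mathbb E_0\Big[\Lambda\log\frac\Lambda{\Lambda^i}\,\Big|\,\pi\Big]-\ell\log\frac\ell{\ell^i}\le\mathbb E_0\Big[\frac{(\Lambda-\Lambda^i)^2}{\Lambda^i}\,\Big|\,\pi\Big].$$

By (10) and (12), $\ell\sum_iI_i'(\pi)\le48a^2(2V+Y)$. Since $1\le2\ell+(\ell-1)^2$, it follows that

$$\sum_iI_i'(\pi)\le192x+\xi(\pi),\qquad\xi=\frac{48a^2\big(2V(\ell-1)^2+Y\big)}\ell .$$

Finally, $\mathbb E_z\xi=\mathbb E_0[\ell\xi]\le48a^2(4xV+6xV)=480x^2$. □

**Part 5: Proof of (6).**

Give the platform the complete ranking in every round. When it first requests a grade from some round, *open* that round by revealing all $L$ rewards. The original algorithm can be simulated with this feedback, and at most $B$ rounds are opened in expectation.

Until round $t$ is opened, the transcript depends on its rewards only through $\pi_t$. At the moment of opening, their conditional law is therefore their law given $S_t$ and $\pi_t$, however late this happens. Apply the chain rule and Lemma A.4, and count the nonnegative term $\xi$ in every round, whether opened or not. This gives

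$$\sum_i\mathrm{KL}(P_z\|P_{z^i})\le1152\,Tx(\eta_D+x)+192xB+480Tx^2\le1632\,x\,(B+T\eta_D+Tx).$$

Choose

$$x=\frac K{4000\,(B+\sqrt{KT}+T\eta_D)}.$$

Since $T\ge K$, we have $x\le1/4$. Also $Tx\le\sqrt{KT}$, so the sum of the divergences is at most $K/2$. Lemma A.2 and (9), with $a=\sqrt{xD/L}$, now give regret at least

$$c\,LTa/D=c\,T\sqrt{xL/D}.$$

This is (6). □

### C. Proof of Theorem III.2

**Part 1: The required budget.** Since $TH/L\ge L$, the first statement of (i) follows from Theorem II.3 and (4).

For the converse, let $c$ be the constant of Theorem III.1 and put $\gamma=\min\{1,(c/A)^2\}$. If $\mathcal R(B)\le A\sqrt{KLT}$, then (6) and (5) imply

$$B+\sqrt{KT}+T\eta_D\ge\frac{\gamma T}D,\qquad B+K+Te^{-h/2}\ge\frac{\gamma Th^2}L.\tag{13}$$

Take $D=\min\{L,\lceil\sqrt{L\log(4L/\gamma)}\rceil\}$. Then $D=O_A(\sqrt{L\log L})$ and $\eta_D\le\gamma/(4D)$. Choose $C_A$ large enough that $T\ge16KD^2/\gamma^2$ and $T\ge4KL/\gamma$. Then $\sqrt{KT}\le\gamma T/(4D)$, and the first inequality in (13) gives

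$$B\ge\frac{\gamma T}{2D}=\Omega_A\Big(\frac TL\sqrt{\frac L{\log L}}\Big).$$

If $h\ge2\log(4L/\gamma)$, both $K$ and $Te^{-h/2}$ are at most $\gamma T/(4L)$. The second inequality in (13) then gives $B\ge\gamma Th^2/(2L)$, and averaging the two bounds proves (i). Otherwise $h^2=O_A(\sqrt{L/\log L})$, and the first bound is enough.

**Part 2: The regret curve.** Since $B\ge\sqrt{KT}\ge K>L$, the upper bound in (ii) is Theorem II.3.

Take $D=\min\{L,\lceil\sqrt{L\tau}\rceil\}$ in (6). Then $T\eta_D\le B$ and $L/D\ge\frac12\sqrt{L/\tau}$, so

$$\mathcal R(B)\ge c\,\tau^{-1/4}\,T\sqrt{K\sqrt L/B}.\tag{14}$$

For complete rankings $H\le2\sqrt L$, so (4) and (14) prove the claim with $\tau^{-1/4}$.

For general $m$, suppose first that $h\ge2\tau$. Then $Te^{-h/2}\le B$, and (5) gives $\mathcal R(B)\ge cT\sqrt{Kh^2/B}$. If instead $h<2\tau$, then (6) with $D=L$ gives

$$\mathcal R(B)\ge cT\sqrt{K/B}\ge\frac c{2\tau}\,T\sqrt{Kh^2/B}.$$

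Combining either bound with (4) and (14) proves (ii). □
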